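\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Def.}
\newtheorem{remark}{Remark}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\SE}{\mathrm{SE}(3)}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\Br}{\mathcal{B}_r}
\newcommand{\Id}{\mathbb{I}}
\newcommand*{\QEDB}{\hfill\ensuremath{\square}}

\title{\LARGE \bf A Short Stability Proof for the Logarithmic Observer\\ of Free-Floating Target Motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note, we give a short proof of the stability theorem of Mishra, De Stefano, Giordano and Ott for their observer of a free-floating rigid body (Target). As in that theorem, the inertia is known and the pose is measured exactly and continuously. A one-line cancellation and one cross term replace Matrosov's theorem and its supporting lemmas. For all positive gains and all initial errors, the error decays exponentially, at a rate that is uniform on bounded sets of initial errors and Target velocities. Here, solutions are continued through the rotational singularity of the $\SE$ logarithm. An example shows that the original theorem also needs this continuation, because its gain condition does not always keep trajectories away from the singularity. We give a condition that does.
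\end{abstract}

\section{Introduction}

A robot that is to capture a tumbling satellite needs to know the satellite's velocity, but a camera supplies only its pose. For this setting, Mishra, De Stefano, Giordano and Ott \cite{Mishra} designed an observer on $\SE$ that copies the rigid-body equations and corrects them with the logarithm of the pose error. Their main theorem asserts almost-global uniform asymptotic stability. Its proof, the only one we know of, starts from an energy function with a semidefinite derivative. It then applies Matrosov's theorem, draws on eleven lemmas, and ends with a gain condition intended to exclude the singularity of the logarithm.

For attitude alone, energy-based velocity observers go back to Salcudean \cite{Salcudean}, and an almost globally stable design on $\SO$ is given in \cite{WuLee}. Making an energy function strictly decreasing by adding a cross term is a classical device, see for instance \cite{BulloMurray}. The argument closest to ours is that of Berkane, Abdessameud and Tayebi \cite{Berkane}, for a hybrid observer on $\SO$. The rotational part of our cross term is theirs up to a constant factor, and we follow them in using the energy bound to absorb the large-angle remainder. Logarithmic feedback on $\SE$ is developed in \cite{SE3Control}. For a controller on $\SO$, \cite{Johnson} considers such feedback at rotations by $\pi$ as well.

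This note makes three contributions. First, we absorb the gains of \cite{Mishra} into the inertia, after which the cancellation behind their energy identity takes one line. Second, we pair the velocity error with the pose error \emph{matrix}, in place of its logarithm. This cross term is smooth on the whole group and its derivative needs only order-of-magnitude bounds. It yields exponential decay directly, without an invariance theorem or a closed form for the Jacobian of the logarithm. Third, we repair the treatment of the singularity. The gain condition of \cite{Mishra} does not always exclude it, but the energy is continuous across it, so the same estimate holds for continued solutions and no gain condition is needed.

Sec.~\ref{sec_mech} fixes the notation, and sec.~\ref{sec_prob} recalls the observer and the claim to be proved. The proof is in sec.~\ref{sec_obs}. Sec.~\ref{sec_ex} contains the example on the singularity, and sec.~\ref{sec_conc} concludes. Two elementary lemmas on the logarithm are proved in the Appendix.

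\section{Rigid-body motion on $\SE$}\label{sec_mech}

\subsection{Notation and definitions}
A pose $g\equiv(R,p)\in\SE$ and a velocity $X=(\omega,v)\in\mathbb{R}^6$ are represented by the matrices
\[
g=\begin{bmatrix}R&p\\0&1\end{bmatrix},\qquad
X^\wedge=\begin{bmatrix}\omega_\times&v\\0&0\end{bmatrix},
\]
where $\omega_\times y=\omega\times y$. The adjoint maps are defined by $(\Ad_gY)^\wedge=gY^\wedge g^{-1}$ and $(\ad_XY)^\wedge=X^\wedge Y^\wedge-Y^\wedge X^\wedge$. Thus
\[
\ad_X=\begin{bmatrix}\omega_\times&0\\v_\times&\omega_\times\end{bmatrix},\quad
\ad_XY=-\ad_YX,\quad \ad_XX=0 .
\]
We write $\Id$ for an identity matrix and $\langle A,B\rangle=\tr(A^TB)$, with norm $\|\cdot\|$, for vectors and matrices alike. Note that $\|X^\wedge\|\ge\|X\|$. The least and greatest singular values are $\underline\sigma$ and $\overline\sigma$.

\begin{definition}\label{def_log}
A \emph{logarithm} of $\eta\in\SE$ is a vector $\epsilon=(\psi,q)$ with $\exp\epsilon^\wedge=\eta$ and $\|\psi\|\le\pi$. We call $\eta$ a \emph{half-turn} if its rotation angle is $\pi$.
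\end{definition}

Away from half-turns the logarithm is unique and smooth. A half-turn has two logarithms, with opposite $\psi$ and equal length (Lemma~\ref{lem_half}). The Jacobian of the logarithm (Lemma~\ref{lem_jac}) is\footnote{This equals the Bernoulli series in \cite[Lemma 2]{Mishra}. The closed form printed in \cite[Lemma 4]{Mishra} has the opposite sign in its linear term.}
\begin{equation}\label{eq_B}
\Br(\epsilon)=\Big(\int_0^1e^{-s\,\ad_\epsilon}\,ds\Big)^{-1}.
\end{equation}

\subsection{Kinematics and dynamics}
The Target has inertia $\Lambda=\diag(I_t,m_t\Id)$, where $I_t$ is symmetric positive definite and $m_t>0$. Its pose $g$ and body velocity $V$ obey
\begin{equation}\label{eq_target}
\dot g=gV^\wedge,\qquad \Lambda\dot V=\ad_V^T\Lambda V .
\end{equation}
Since $\ad_VV=0$, the quantity $V^T\Lambda V$ is constant. The motion therefore exists for all time and $V$ is bounded.

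\section{Problem formulation}\label{sec_prob}

\subsection{The observer}
Given estimates $\hat g$ and $\hat V$, let $\eta=\hat g^{-1}g$, let $\epsilon=(\psi,q)$ be its logarithm, and put
\[
U=\Ad_{\eta^{-1}}\hat V,\quad V_e=(\omega_e,v_e)=V-U,\quad x=(\epsilon,V_e).
\]
With gains $k_1,p_1,p_{21},p_{22}>0$ and $P_2=\diag(p_{21}\Id,p_{22}\Id)$, the observer of \cite{Mishra} is
\begin{align}
\dot{\hat g}&=\hat g\,[\hat V+k_1\Ad_\eta\epsilon]^\wedge,\label{eq_obs1}\\
\Lambda\Ad_{\eta^{-1}}\dot{\hat V}&=\ad_U^T\Lambda U-k_1\Lambda\,\ad_\epsilon U+f_o,\label{eq_obs2}
\end{align}
where $f_o=p_1P_2^{-1}\Br(\epsilon)^T\epsilon$.

\subsection{The stability claim}
Theorem~1 of \cite{Mishra} states that $x=0$ is almost globally uniformly asymptotically stable when
\begin{equation}\label{eq_old}
k_1=\frac1{p_1},\qquad
p_1>\frac{p_{22}\,\overline\sigma(\Lambda)\|\omega_e(0)\|^2}{\pi^2-\|\psi(0)\|^2}.
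\end{equation}
Sec.~\ref{sec_ex} shows that an open set of initial errors can satisfy \eqref{eq_old} and still reach a half-turn, where \eqref{eq_obs1}--\eqref{eq_obs2} are ambiguous. The claim would thus be false if trajectories were stopped there. We continue them in the following sense, which includes every classical solution.

\begin{definition}\label{def_sol}
A \emph{solution} is a continuous curve $(\hat g,\hat V)$, defined on an interval starting at $t_0$, such that $\eta$ is a half-turn at no more than countably many instants and \eqref{eq_obs1}--\eqref{eq_obs2} hold at all other instants.
\end{definition}

These instants do not affect differential inequalities: a continuous function whose derivative exists and is nonpositive outside a countable set is nonincreasing \cite[\S8.5]{Dieudonne}.

\section{Observer analysis}\label{sec_obs}

\subsection{Error kinematics}
Differentiating $\eta=\hat g^{-1}g$ gives $\dot\eta=\eta V^\wedge-[\hat V+k_1\Ad_\eta\epsilon]^\wedge\eta$. Hence, by Lemma~\ref{lem_jac},
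\begin{equation}\label{eq_kin}
\dot\eta=\eta\,[V_e-k_1\epsilon]^\wedge,\qquad
\dot\epsilon=\Br(\epsilon)V_e-k_1\epsilon .
\end{equation}

\subsection{Velocity error dynamics}
Let $M=P_2\Lambda=\diag(p_{21}I_t,p_{22}m_t\Id)$. For $X=(\omega,v)$ we have $\ad_X^T\Lambda X=(I_t\omega\times\omega,\;m_tv\times\omega)$, and so
\[
P_2\,\ad_X^T\Lambda X=\ad_X^TMX .
\]
Multiplying the dynamics in \eqref{eq_target} and \eqref{eq_obs2} by $P_2$ therefore just replaces $\Lambda$ by $M$ and $f_o$ by $p_1\Br(\epsilon)^T\epsilon$. Differentiating $U^\wedge=\eta^{-1}\hat V^\wedge\eta$ with \eqref{eq_kin} gives
\[
\dot U=\Ad_{\eta^{-1}}\dot{\hat V}+k_1\ad_\epsilon U+\ad_UV_e .
\]
Subtracting $M\dot U$ from $M\dot V$, we obtain
\begin{equation}\label{eq_dyn}
\begin{aligned}
M\dot V_e&=G-p_1\Br(\epsilon)^T\epsilon,\\
G&=\ad_V^TMV-\ad_U^TMU-M\ad_UV_e .
\end{aligned}
\end{equation}
The term $G$ is a polynomial in $(V,V_e)$ that vanishes at $V_e=0$. It does no work, because with $Y=\ad_VV_e=\ad_UV_e$,
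\begin{equation}\label{eq_nowork}
V_e^TG=Y^TM(V-U-V_e)=0 .
\end{equation}

The equations \eqref{eq_kin}--\eqref{eq_dyn} for $x$ are smooth on $\|\psi\|<2\pi$. On $\|\psi\|<\pi$ they are equivalent to the observer, through $\hat g=g\eta^{-1}$ and $\hat V=\Ad_\eta(V-V_e)$.

\subsection{Stability}
We use the energy of \cite{Mishra}, $W=\frac12x^TPx$ with $P=\diag(p_1\Id,M)$. By Lemma~\ref{lem_half}, $W$ and $\|x\|$ are continuous functions of $(\eta,V_e)$, half-turns included.

\begin{theorem}\emph{Main result}:\label{th_main}
Consider the Target \eqref{eq_target} and the observer \eqref{eq_obs1}--\eqref{eq_obs2}, with any $k_1,p_1,p_{21},p_{22}>0$ and solutions as in Def.~\ref{def_sol}.
\begin{enumerate}
\item For each $\rho>0$ there is $\lambda>0$, depending only on $\rho$, $\Lambda$ and the gains, such that every solution with $\|x(t_0)\|\le\rho$ and $\|V(t_0)\|\le\rho$ satisfies, for $t\ge t_0$,
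\begin{equation}\label{eq_main}
\|x(t)\|\le\sqrt{\frac{3\,\overline\sigma(P)}{\underline\sigma(P)}}\;e^{-\lambda(t-t_0)}\|x(t_0)\| .
\end{equation}
\item Every initial state has a solution, and every solution extends to $[t_0,\infty)$.
\item If $\|\psi(t_0)\|<\pi$ and
\begin{equation}\label{eq_new}
2W(t_0)<\pi^2\big(p_1+k_1^2\,p_{21}\,\underline\sigma(I_t)\big),
\end{equation}
then the solution is unique and never meets a half-turn.
\end{enumerate}
In particular, for each motion of the Target, $x=0$ is globally uniformly asymptotically stable.
\end{theorem}

\emph{Proof:} The proof has three parts. The first two give the estimate, and the third constructs the solutions.

\emph{Energy.} Away from half-turns, \eqref{eq_kin}--\eqref{eq_nowork} give
\begin{equation}\label{eq_W}
\begin{aligned}
\dot W&=p_1\epsilon^T(\Br V_e-k_1\epsilon)-p_1V_e^T\Br^T\epsilon\\
&=-k_1p_1\|\epsilon\|^2 .
\end{aligned}
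\end{equation}
As $W$ is continuous, it is nonincreasing along every solution.

\emph{Decay.} In this part all constants, including those in $O(\cdot)$, depend only on $\rho$, $\Lambda$ and the gains. By \eqref{eq_W} and the conservation of $V^T\Lambda V$, the pair $(x,V)$ stays in a fixed compact set with $\|\psi\|\le\pi$. On this set $\exp$ and $G$ are Lipschitz and $\Br$ is bounded. So $\eta=\exp\epsilon^\wedge$, \eqref{eq_kin} and \eqref{eq_dyn} give
\[
\eta-\Id=O(\|\epsilon\|),\quad
\dot\eta=V_e^\wedge+O(\|\epsilon\|),\quad
\dot V_e=O(\|x\|).
\]
Consider the cross term
\[
Z=\langle\eta-\Id,\;V_e^\wedge\rangle .
\]
It is continuous, and $Z=O(\|x\|^2)$. Away from half-turns, for some constant $c$,
\begin{align*}
\dot Z&=\langle\dot\eta,V_e^\wedge\rangle+\langle\eta-\Id,\dot V_e^\wedge\rangle\\
&\ge\|V_e\|^2-c\|\epsilon\|\|x\|\\
&\ge\tfrac12\|x\|^2-(1+\tfrac12c^2)\|\epsilon\|^2 .
\end{align*}
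Choose a constant $N$ so large that $Nk_1p_1\ge1+\frac12c^2$ and $|Z|\le\frac12NW$. Then $L=NW-Z$ satisfies
\[
\tfrac12NW\le L\le\tfrac32NW,\qquad
\dot L\le-\tfrac12\|x\|^2\le-2\lambda L,
\]
where $\lambda=1/(3N\overline\sigma(P))$. Thus $e^{2\lambda t}L$ is nonincreasing, and $W(t)\le3e^{-2\lambda(t-t_0)}W(t_0)$. This proves item~1.

\emph{Half-turns.} By \eqref{eq_kin} and Lemma~\ref{lem_jac},
\begin{equation}\label{eq_angle}
\tfrac12\tfrac{d}{dt}\|\psi\|^2=\psi^T\omega_e-k_1\|\psi\|^2 .
\end{equation}
Solve \eqref{eq_kin}--\eqref{eq_dyn} from the initial error. If $\eta(t_0)$ is a half-turn, start from a logarithm with $\psi^T\omega_e\le0$, so that $\|\psi\|$ drops below $\pi$ at once. While $\|\psi\|<\pi$, \eqref{eq_W} bounds $x$. The trajectory therefore either runs forever or arrives at $\|\psi\|=\pi$ from below. On arrival, \eqref{eq_angle} forces
\begin{equation}\label{eq_arrive}
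\psi^T\omega_e\ge k_1\pi^2 .
\end{equation}
Restart there from the other logarithm. This preserves $\eta$, $V_e$ and $W$ and reverses the sign of $\psi^T\omega_e$, so $\|\psi\|$ drops again. Before the next arrival, $\psi^T\omega_e$ must rise by at least $2k_1\pi^2$, and its derivative is bounded in terms of $W(t_0)$ and $V(t_0)$. Hence arrivals do not accumulate, and we obtain a solution on $[t_0,\infty)$. Along any solution on a bounded interval, $(\eta,V_e)$ has bounded derivative and so has a limit at the right end, from which the same construction extends it. This proves item~2.

At a first arrival, \eqref{eq_arrive} gives $\|\omega_e\|\ge k_1\pi$, so $2W\ge p_1\pi^2+p_{21}\underline\sigma(I_t)k_1^2\pi^2$. Under \eqref{eq_new} this is impossible, since $W$ is nonincreasing. The solution then stays where the equations are smooth, which proves item~3.

Finally, $V$ is bounded along any given motion of the Target. For each bounded set of initial errors, one $\rho$ thus serves for all $t_0$, and \eqref{eq_main} gives global uniform asymptotic stability. \QEDB

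\begin{remark}
Theorem~\ref{th_main} covers all gains and initial errors allowed by \eqref{eq_old}, so it contains \cite[Theorem 1]{Mishra} for solutions as in Def.~\ref{def_sol}. The restart adds no switching logic to the observer, since $\epsilon$ is the principal logarithm between arrivals. If half-turns are to be avoided altogether, \eqref{eq_new} replaces the inequality in \eqref{eq_old}. With $p_1=1/k_1$ and $P_2$ fixed, it holds on any given bounded set of initial errors once $k_1$ is large enough.
\end{remark}

\section{An example at the singularity}\label{sec_ex}
This section is not needed for Theorem~\ref{th_main}. It explains why Def.~\ref{def_sol} is. In \cite{Mishra}, \eqref{eq_old} is derived by treating the rotational part of $W$ as decoupled from the translation. However, the torque in $f_o$ depends on the position error, and it can drive the attitude error outwards. Let $e_1,e_2,e_3$ be the standard basis of $\mathbb{R}^3$.

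\begin{proposition}
Let $V\equiv0$, $e_3^TI_t^{-1}e_2\ne0$ and $p_1=p_{21}=p_{22}=1/k_1$. For all small $k_1>0$, there is a nonempty open set of initial errors with $\|\psi(0)\|<\pi$ that satisfy \eqref{eq_old} and reach a half-turn.
\end{proposition}

\emph{Proof:} The error equations become
\[
\dot\epsilon=\Br V_e-k_1\epsilon,\qquad
\Lambda\dot V_e=-\ad_{V_e}^T\Lambda V_e-\Br^T\epsilon .
\]
They are smooth in $(x,k_1)$ on $\|\psi\|<2\pi$, also at $k_1=0$. Take first $k_1=0$, and start from $V_e=0$, $\psi=\pi e_3$, with $\eta$ having translation $p=e_1+\beta e_3$.

Let $\tau$ be the rotational part of $\Br^T\epsilon$ at this point. By Lemma~\ref{lem_jac}, $\tau^Tw$ is the derivative of $\frac12\|\epsilon\|^2$ under the body velocity $(w,0)$, which leaves $p$ fixed. Write $\psi=\theta n$ with $\|n\|=1$, and $a(\theta)=(\theta/2)/\sin(\theta/2)$. The description of $A(\psi)$ in the Appendix gives
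\[
\|\epsilon\|^2=\theta^2+a^2\|p\|^2-(a^2-1)(n^Tp)^2 .
\]
At $\theta=\pi$ we have $a=\pi/2$, $a'=1/2$ and $w=A(-\psi)\dot\psi=\dot\theta n-2n\times\dot n$. Hence $\dot\theta=n^Tw$, $\dot n=\frac12n\times w$, and
\[
\tau=\frac{5\pi}{4}e_3+\frac{\pi^2-4}{8}\beta e_2 .
\]
Choose $\beta$ so that $e_3^TI_t^{-1}\tau<0$. By \eqref{eq_angle}, at $t=0$ the function $\frac12\|\psi\|^2$ has first derivative $0$ and second derivative $-\pi e_3^TI_t^{-1}\tau>0$. So $\|\psi(t_1)\|>\pi$ for some $t_1>0$.

By continuous dependence, this inequality persists for all small $k_1>0$ and all nearby initial errors. These include an error with $\|\psi(0)\|<\pi$ and $\omega_e(0)=0$. That error and a neighbourhood of it satisfy \eqref{eq_old}, and their trajectories reach $\|\psi\|=\pi$ before $t_1$. \QEDB

\section{Conclusion}\label{sec_conc}
The stability of the observer of \cite{Mishra} follows from its energy identity and one matrix cross term. With solutions continued through half-turns, the argument applies to all positive gains and gives exponential decay, uniformly on bounded sets of initial errors and Target velocities. For initial errors that are not half-turns, condition \eqref{eq_new} makes the continuation unnecessary. Sampling, noise and errors in the inertia are outside the scope of the theorem, here as in \cite{Mishra}.

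\section*{Appendix: Lemmas on the logarithm}
Let $\epsilon=(\psi,q)$ and $\theta=\|\psi\|$. Summing the exponential series gives
\[
\exp\epsilon^\wedge\equiv\big(e^{\psi_\times},A(\psi)q\big),\qquad
A(\psi)=\int_0^1e^{s\psi_\times}\,ds .
\]
We have $A(0)=\Id$. For $\psi\ne0$, $A(\psi)$ fixes $\psi$ and acts on the orthogonal plane as a rotation scaled by $\sin(\theta/2)/(\theta/2)$. It is therefore invertible for $\theta<2\pi$.

\begin{lemma}\label{lem_jac}
On $\|\psi\|<2\pi$, the matrix $\Br(\epsilon)$ is defined and smooth, and $\Br(\epsilon)\epsilon=\epsilon$. If $\epsilon(t)$ is a smooth curve in this region and $\eta=\exp\epsilon^\wedge$ satisfies $\dot\eta=\eta\xi^\wedge$ with $\xi=(w,u)$, then
\[
\dot\epsilon=\Br(\epsilon)\xi,\qquad A(-\psi)\dot\psi=w,\qquad \psi^T\dot\psi=\psi^Tw .
\]
\end{lemma}

\emph{Proof:} Let $J$ be the integral in \eqref{eq_B}. It is block lower triangular with both diagonal blocks equal to $A(-\psi)$, hence invertible. Also $J\epsilon=\epsilon$, because $\ad_\epsilon\epsilon=0$. The formula for the derivative of the matrix exponential \cite[Theorem 5.4]{Hall} reads $\dot\eta=\eta[J\dot\epsilon]^\wedge$, so $\xi=J\dot\epsilon$. The first block row is $w=A(-\psi)\dot\psi$, and $\psi^TA(-\psi)=\psi^T$. \QEDB

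\begin{lemma}\label{lem_half}
A pose that is not a half-turn has one logarithm, which depends smoothly on it. A half-turn has two, of the form $(\psi,q)$ and $(-\psi,e^{\psi_\times}q)$. The length $\|\epsilon\|$ is a well-defined continuous function on $\SE$.
\end{lemma}

\emph{Proof:} The rotation determines $\psi$ with $\|\psi\|\le\pi$ uniquely, except for the sign when $\|\psi\|=\pi$. The translation $p$ then determines $q=A(\psi)^{-1}p$. Smoothness follows from Lemma~\ref{lem_jac} and the inverse function theorem. The substitution $s\mapsto1-s$ gives $A(\psi)=A(-\psi)e^{\psi_\times}$. This identifies the second logarithm, which has the same length because $e^{\psi_\times}$ is orthogonal. Finally, if $\eta_j\to\eta$, the logarithms of the $\eta_j$ are bounded and each of their limit points is a logarithm of $\eta$. Their lengths therefore converge to $\|\epsilon\|$. \QEDB

\end{document}
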